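# Partial Covering Problems and the Greedy Algorithm: Tight Bounds over All Quotas

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Johnson [9], Lovász [10] and Chvátal [4] proved that a greedy cover costs at most $1+\frac12+\dots+\frac1d$ times the optimum, where $d$ is the size of the largest set. Slavík [14] extended this bound to the problem of covering a prescribed number $q$ of elements, which we call the quota. Cornuejols and Thizy [5] derived covering bounds from bounds for plant location, using the fact that the greedy location solutions are the initial segments of the greedy cover. The same run can be stopped at any quota. In the classical examples its ratio to the optimum is large only for the last few quotas.

In this paper we determine how many quotas can be bad on one instance. For unit weights the results are as follows.

- The ratio, averaged over all quotas, is less than $e$ on every instance (Theorem 1).
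- For $p>0$ let
$$\lambda=(1+p)^{1+1/p},\qquad \delta=\frac1{1+p\,e^{1+p}}. \tag{1}$$
The greedy value exceeds $\lambda$ times the optimum, rounded up, for at most a fraction $\delta$ of the quotas (Theorem 2). Thus the factors 3.09, 4.13 and 5.93 hold for at least 50, 90 and 99 percent of the quotas.
- Examples show that $e$ and the whole curve (1) are best possible. Unless P = NP, no polynomial algorithm improves on them, even if it solves each quota separately (Theorem 3).
- For sets of size at most $d$, the supremum of the geometric mean of the ratios is the best constant in Carleman's inequality for $d$ terms (Theorem 4).

The bounds $e$ and (1) remain valid for general weights if one allows for the weight of one extra set.

The closest earlier results concern sums of cover times. Feige, Lovász and Tetali [7] proved the tight factor 4 for min-sum set cover. Their argument, applied to each initial range of quotas, gives 4 in place of our $e$. The number $\lambda$ of (1) is the tight factor for the $\ell_p$ norm of the cover times when $p\ge1$ (Golovin et al. [8], Bansal et al. [2]). Those results compare two norms, whereas we study the distribution of the individual ratios. Rubinstein and Zhao [13] introduced the analysis of a worst-case instance at a random parameter, in their case the budget of a maximization problem.

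**The partial covering problem.**

Let $C=(c_{ij})$ be an $m\times n$ zero-one matrix with no zero row and with at most $d$ ones in each column. For $q=1,\dots,m$ the problem is

$$s(q)=\min\sum_j w_jy_j$$
$$\sum_i x_i\ge q,\qquad x_i\le\sum_jc_{ij}y_j,\qquad 0\le x_i,y_j\le1,\qquad y_j\text{ integral},$$

where $w_j>0$ is the weight of column $j$. In location terms, $s(q)$ is the smallest budget that serves $q$ clients. We write $s_L(q)$ for the value of the linear relaxation and $w_{\max}$ for the largest weight.

## 2. The partial covering problem: average ratio of a greedy algorithm.

**The greedy heuristic**

Step 1. Set $h=1$ and $g_0=0$.

Step 2. Choose a column with the least weight per newly covered row, breaking ties arbitrarily. Call its weight $w_h$ and its number of new rows $\rho_h$. Set $\pi_h=w_h/\rho_h$ and $g_h=g_{h-1}+\rho_h$.

Step 3. If $g_h=m$, stop. Otherwise increase $h$ by one and go to Step 2.

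We fix one run. Its prices $\pi_h$ are nondecreasing. Its value for a quota $q\in(g_{h-1},g_h]$ is $s_G(q)=w_1+\dots+w_h$.

**A Lagrangian bound**

A fractional solution of weight $K$ covers at most $K/\pi_h$ of the rows left before iteration $h$. It therefore covers at most $g_{h-1}+K/\pi_h$ rows in all. This is the inequality behind Theorem 1 of [5]. For real $x\in[0,m]$ define

$$M(x)=\max_h\ \pi_h(x-g_{h-1}).$$

Then $M(q)\le s_L(q)\le s(q)$. Let $\pi(x)=\pi_h$ on $(g_{h-1},g_h]$, let $\pi(0)=\pi_1$, and put $t(x)=\int_0^x\pi$.

The functions $t$ and $M$ are convex, piecewise linear and strictly increasing. They vanish at 0 and agree on $[0,g_1]$. On $(g_{h-1},g_h)$ the slope of $M$ is at most $\pi_h$. We also have

$$(b-a)\,\pi(a)\le M(b)\qquad(a<b), \tag{2}$$
$$\pi_h(x-g_{h-1})\le t(x)-t(g_{h-1})\qquad(x\ge g_{h-1}), \tag{3}$$

and (3) gives $M\le t$. Finally, for $q-1<x\le q$,

$$M(x)\le s_L(q),\qquad t(x)>s_G(q)-w_{\max}, \tag{4}$$

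and $s_G(q)=\lceil t(x)\rceil$ when the weights are 1.

**Theorem 1:** For unit weights,

$$\frac1m\sum_{q=1}^m\frac{s_G(q)}{s(q)}\ \le\ \frac1m\sum_{q=1}^m\frac{s_G(q)}{\lceil s_L(q)\rceil}\ \le\ \exp\Big(1-\frac1{12(3+\ln d)^2}\Big)\ <\ e.$$

For general weights, $\ \frac1m\sum_q\big(s_G(q)-w_{\max}\big)/s_L(q)\le e$.

The proof uses two properties. The first is an integral inequality. The linear interpolation of densities in its proof is a device of Moser [11].

**Property 1:** Let $\pi$ and $\psi$ be piecewise continuous on $[0,m]$ and bounded between positive constants. Suppose that $(b-a)\pi(a)\psi(b)\le1$ whenever $a<b$. Put

$$t(y)=\int_0^y\pi,\quad \Psi(y)=\int_y^m\psi,\quad P=t\Psi,\quad P^*=\max P,\quad I=\int_0^mt\psi .$$

Then $\ln(I/m)\le1-\frac13(P^*/I)^2$. In particular $I\le em$.

Proof: Let $f_0=\pi\Psi$, $f_1=t\psi$ and $f_\xi=(1-\xi)f_0+\xi f_1$ for $0\le\xi\le1$. Since $P'=f_0-f_1$ and $P(0)=P(m)=0$, every $f_\xi$ has integral $I$. For the same reason $\int P'\ln P=0$, so

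$$\Lambda=\int_0^m f_\xi\ln P$$

does not depend on $\xi$. Put $S(\xi)=\int_0^mf_\xi\ln f_\xi$. These integrals converge absolutely, because $f_\xi$ is bounded and $P(y)$ is of the order of $y(m-y)$.

Let $F_\xi(y)=\int_0^yf_\xi=F_0(y)-\xi P(y)$. For $0<v<I$ define

$$y_\xi(v)=F_\xi^{-1}(v),\qquad a=y_0(v),\qquad b=y_1(v).$$

Then $a<b$. The substitution $y=y_\xi(v)$ turns $dv$ into $f_\xi(y)\,dy$. The hypothesis can be written

$$f_0(a)f_1(b)\,(b-a)\le\Psi(a)t(b)=P(a)\,\frac{t(b)}{t(a)}.$$

Taking logarithms and integrating over $v$, we get

$$S(0)+S(1)+\int_0^I\ln(b-a)\,dv\ \le\ \Lambda+\int_0^I\ln\frac{t(b)}{t(a)}\,dv. \tag{5}$$

A point $y$ lies in $(a,b)$ exactly when $F_1(y)<v<F_0(y)$. These values of $v$ form an interval of length $P(y)$. Hence

$$\int_0^I\ln\frac{t(b)}{t(a)}\,dv=\int_0^I\!\!\int_a^b\frac{\pi}{t}\,dy\,dv=\int_0^m\frac\pi t\,P=I. \tag{6}$$

For fixed $v$, the function $\xi(y)=(F_0(y)-v)/P(y)$ maps $[a,b]$ onto $[0,1]$. Its derivative is $f_{\xi(y)}(y)/P(y)>0$, and its inverse is $\xi\mapsto y_\xi(v)$. Therefore

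$$b-a=\int_0^1\frac{P}{f_\xi}\big(y_\xi(v)\big)\,d\xi .$$

By concavity of the logarithm,

$$\int_0^I\ln(b-a)\,dv\ \ge\ \int_0^1\!\!\int_0^mf_\xi\ln\frac P{f_\xi}\,dy\,d\xi=\Lambda-\int_0^1S. \tag{7}$$

Together, (5), (6) and (7) give $S(0)+S(1)-\int_0^1S\le I$.

For $0<\xi<1$ the Cauchy–Schwarz inequality yields

$$S''(\xi)=\int\frac{P'^2}{f_\xi}\ \ge\ \frac1I\Big(\int|P'|\Big)^2\ \ge\ \frac{4P^{*2}}I.$$

Hence $\int_0^1S\le\frac12(S(0)+S(1))-P^{*2}/(3I)$, and so

$$\tfrac12\big(S(0)+S(1)\big)\le I-\frac{P^{*2}}{3I}.$$

By Jensen's inequality, both $S(0)$ and $S(1)$ are at least $I\ln(I/m)$. ∎

The second property shows that rounding to whole columns costs nothing on average.

**Property 2:** For unit weights, $\displaystyle\int_0^m\frac{\lceil t\rceil}{\lceil M\rceil}\le\int_0^m\frac tM$.

Proof: With $\alpha=\lceil t\rceil-t$ and $\beta=\lceil M\rceil-M$,

$$\frac{\lceil t\rceil}{\lceil M\rceil}-\frac tM=\frac{\alpha-\frac12}{\lceil M\rceil}-\frac{\beta-\frac12}{\lceil M\rceil}-\Big(\frac tM-1\Big)\frac{\beta}{\lceil M\rceil}.$$

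Write the right side as $A_1-A_2-A_3$. On a maximal interval where $\lceil M\rceil$ is constant, $\beta$ is concave, starts at 1 and stays nonnegative. Its mean there is at least $\frac12$, so $\int A_2\ge0$. Also $A_3\ge0$. It suffices to prove $\int A_1\le\int A_3$ on each interval $(g_{h-1},g_h)$.

On such an interval write $t=h-1+u$. Then $dx=\rho_h\,du$ and $\alpha=1-u$. If $\lceil M\rceil$ is constant there, $\int A_1=0$. Otherwise, since $dM/du\le1$, the function $M$ crosses exactly one integer $i\ge1$. Let this happen at the point $x_0$, where $u=\theta\in(0,1)$. Then

$$\int A_1=\frac{\rho_h\,\theta(1-\theta)}{2\,i(i+1)}. \tag{8}$$

Since $t(x_0)\ge i$ and $t(x_0)$ has fractional part $\theta$, we have $t(x_0)\ge i+\theta$. For $u>\theta$ we have $M\le i+u-\theta$. We claim that $t/M-1\ge\theta/i$ at every point $x$ with $u>\theta$.

a) Suppose the first iteration attains the maximum defining $M(x)$. By convexity of $t$,
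$$\frac{t(x)}{M(x)}=\frac{t(x)}{\pi_1x}\ge\frac{t(x_0)}{\pi_1x_0}\ge\frac{t(x_0)}{M(x_0)}\ge1+\frac\theta i.$$

b) Otherwise (3) gives $t-M\ge1$. Then $t/M-1\ge1/(i+1-\theta)\ge\theta/i$, because $(i-\theta)(1-\theta)\ge0$.

Moreover $\int_\theta^1\beta\,du\ge\int_\theta^1(1-u+\theta)\,du\ge\frac12(1-\theta)$. So $\int A_3$ is at least the right side of (8). ∎

Proof of Theorem 1: By (2), Property 1 applies with $\psi=1/(M+\varepsilon)$ for any $\varepsilon>0$. Letting $\varepsilon\to0$ gives $\int_0^mt/M\le em$. With (4), this proves the statement for general weights.

For unit weights, (4) and Property 2 show that it is enough to bound $I/m$ by the stated quantity for each $\varepsilon$. We may assume $I\ge m$. Let $x_1=I/(2e)$, which is less than $m$. Property 1 on $[0,x_1]$ gives $\int_0^{x_1}f_1\le I/2$. All prices lie in $[1/d,1]$, so $t(m)/t(x_1)\le dm/x_1\le2ed$. Thus

$$I=\int_0^mf_0=\int_0^{x_1}f_1+P(x_1)+\int_{x_1}^mP\,\frac\pi t\ \le\ \frac I2+P^*\big(1+\ln(2ed)\big).$$

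Hence $P^*/I\ge1/(2(3+\ln d))$, and Property 1 gives the bound. ∎

## 3. The number of quotas with a large ratio.

As $p$ goes from 0 to $\infty$ in (1), $\lambda$ increases from $e$ to $\infty$ and $\delta$ decreases from 1 to 0. For large $\lambda$ we have $\delta\sim e^{-\lambda}$.

**Theorem 2:** Let $\lambda$ and $\delta$ be given by (1). For unit weights, at most $\delta m$ quotas satisfy $s_G(q)>\lceil\lambda s_L(q)\rceil$. For general weights, at most $\delta m$ quotas satisfy $s_G(q)\ge\lambda s_L(q)+w_{\max}$.

Proof: Let $B=\{x\in(0,m]:t(x)\ge\lambda M(x)\}$. By (4), each quota counted in the statement has $(q-1,q]\subseteq B$. So it suffices to prove

$$|B|\le\delta m. \tag{9}$$

The set $B$ is a finite union of closed intervals and points, and it avoids $(0,g_1]$. Assume that it is not empty.

Put $G(u)=t^{-1}(e^u)$ for $u\le\ln t(m)$, and let $\phi$ be the right derivative of $G$. Call $v$ *bad* if $G(v)\in B$. If $G(u)\in[g_{h-1},g_h)$, then $\phi(u)=e^u/\pi_h$. For bad $v>u$ we have $e^v\ge\lambda M(G(v))\ge\lambda\pi_h(G(v)-G(u))$. Therefore

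$$\phi(u)\ge\lambda e^{u-v}\big(G(v)-G(u)\big)\qquad(v\text{ bad},\ u<v). \tag{10}$$

Let $D=\frac1p\ln(1+p)$ and $\kappa=pe^{1+p}$, so that $\lambda e^{-D}=e^{pD}=1+p$. Define

$$E_v=m-\Big(1+\frac1\kappa\Big)\,\big|[G(v),m]\setminus B\big| .$$

We prove, from right to left, that every bad $v$ satisfies

$$\phi(u)\ge p\,\big(E_v-G(u)\big)\qquad\text{for }v-D\le u<v. \tag{11}$$

a) *The largest bad point $v$.* Here $E_v\le G(v)$. On $[v-D,v)$, (10) gives $\phi(u)\ge(1+p)(G(v)-G(u))$, which implies (11).

b) *Inside an interval $[a,b]$ of bad points.* Suppose (11) holds at $b$. On this interval $E_v$ has a constant value $E$. Put

$$\Omega(u)=e^{pu}\big(E-G(u)\big),\qquad\chi(u)=-\Omega'(u)=e^{pu}\big[\phi(u)-p(E-G(u))\big].$$

We know that $\chi\ge0$ on $[b-D,b)$, and we must extend this to $[a-D,b)$. For $a-D\le u\le b-D$, inequality (10) with $v=u+D$ gives

$$\chi(u)\ge\Omega(u)-\Omega(u+D)=\int_u^{u+D}\chi .$$

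Suppose $\chi\ge0$ on $[u_0,b)$, where $u_0\le b-D$. For $\max(a,u_0)-D\le u\le u_0$ we then have $\chi(u)\ge X(u)$, where $X(u)=\int_u^{u_0}\chi$. So $e^uX(u)$ is nonincreasing on this range, and it vanishes at $u_0$. It follows that $\chi\ge X\ge0$ there. Finitely many repetitions reach $a-D$.

c) *A consequence of (11) at a bad point $a$.* Put $W(u)=G(a)-G(u)$ and $Y=E_a-G(a)$. By (11), $e^{pu}(Y+W(u))$ is nonincreasing on $[a-D,a]$. Hence $W(a-D)\ge pY$. By (10), $W(u)\exp(\lambda e^{u-a})$ is nonincreasing for $u<a$. Comparing with its value at $a-D$, we obtain

$$\kappa Y\le W(u)\exp(\lambda e^{u-a})\qquad(u\le a-D). \tag{12}$$

d) *Across a gap.* Let $b<a$ be bad points with no bad point between them, and suppose (11) holds at $a$. Then

$$E_b=E_a-(1+1/\kappa)\,W(b).$$

Take $u\in[b-D,b)$. If $u\ge a-D$, the required inequality follows from (11) at $a$, because $E_b\le E_a$. Otherwise put

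$$\theta=e^{u-a+D},\qquad\omega=\frac{G(b)-G(u)}{W(u)},\qquad\mu=\max(\theta,\omega)\le1 .$$

Inequality (10), used at $a$ and at $b$, gives $\phi(u)\ge(1+p)\mu W(u)$. On the other hand, by (12),

$$E_b-G(u)=Y+W(u)-\Big(1+\frac1\kappa\Big)(1-\omega)W(u)\le W(u)\Big[\omega+\frac{e^{(1+p)\theta}-1+\omega}\kappa\Big].$$

Replace $\theta$ and $\omega$ by $\mu$. By convexity, $e^{(1+p)\mu}-1+\mu\le\mu e^{1+p}$. So the bracket is at most $\mu(1+1/p)$, and (11) holds at $b$.

This completes the induction. Now let $a$ be the smallest bad point and let $u\to-\infty$ in (12). We get $\kappa Y\le G(a)$, that is, $E_a\le(1+1/\kappa)G(a)$. By the definition of $E_a$ this says

$$m\le(1+1/\kappa)(m-|B|),$$

which is (9). ∎

**Corollary 1:** Let $f$ be a nondecreasing submodular function on a finite set, with $f(\emptyset)=0$ and maximum $m>0$. Let $s(q)$ and $s_G(q)$ be the optimal and greedy numbers of elements needed to reach the value $q$. If $q$ is uniform on the real interval $(0,m]$, then

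$$\mathbb E\,[s_G(q)/s(q)]\le e,\qquad\Pr\big[s_G(q)>\lceil\lambda s(q)\rceil\big]\le\delta .$$

Proof: Let $\rho_h$ be the greedy increments. By submodularity they are nonincreasing, and $M(q)\le s(q)$. The proofs of Properties 1 and 2 and of (9) do not use the integrality of the $\rho_h$. ∎

In particular, Corollary 1 applies to the simple plant location problem of [5] with arbitrary costs, where $f(J)=\sum_i(\max_{j\in J}c_{ij}-\min_jc_{ij})$ for $J\neq\emptyset$.

## 4. Lower bounds for the greedy heuristic and for all polynomial algorithms.

**Theorem 3:** Let $\lambda,\delta$ be given by (1), and let $0<\lambda'<\lambda$ and $0<\delta'<\delta$. All weights are 1.

(a) There is a matrix with two ones in each row on which every greedy run has $s_G(q)>\lambda's(q)+1$ for more than $\delta'm$ quotas.

(b) There is a matrix with $s(q)>\lambda'\lceil s_L(q)\rceil+1$ for more than $\delta'm$ quotas.

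(c) Let $A$ be a deterministic polynomial algorithm that, given $C$ and $q$, returns $s_A(q)$ columns covering at least $q$ rows. Unless P = NP, there is a matrix with $s_A(q)>\lambda's(q)+1$ for more than $\delta'm$ quotas.

Applying the theorem with a slightly larger $p$ shows that, for each $\lambda>e$, the fraction $\delta$ in Theorem 2 cannot be lowered. In each part the average ratio exceeds $\lambda'\delta'$. This product can be made arbitrarily close to $e$ by taking $p$ small, so the constant $e$ of Theorem 1 cannot be lowered either.

All three parts combine scaled copies of one matrix, a method used in [7], [2] and [13]. Let $C_0$ be a matrix with $m_0$ rows, let $k\ge1$ be an integer and let $\varepsilon>0$. Call a set $J$ of columns of $C_0$ *slow* if it leaves at least $(e^{-|J|/k}-\varepsilon)m_0$ rows uncovered.

Given positive integers $n_1,\dots,n_L$, let $C$ be the block diagonal matrix whose $\nu$-th block is $C_0$ with each row repeated $n_\nu$ times. Let $U(q)$ be $k$ times the least number of initial blocks that together contain at least $q$ rows.

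**Property 3:** There are $\varepsilon$ and $n_1,\dots,n_L$, depending only on $p,\lambda',\delta'$, for which the following holds. For all $C_0$ and $k$, one can compute in polynomial time a set $Q$ of more than $\delta'm$ quotas of $C$. If a set of columns is slow in every block and meets a quota $q\in Q$, it has more than $\lambda'U(q)+1$ members.

Proof: The sizes of the blocks will follow the function

$$\sigma(x)=\begin{cases}e^{1+p}&0<x\le1,\\ x^{-1-p}&x>1,\end{cases}\qquad\qquad\Sigma=\int_0^\infty\sigma=e^{1+p}+\frac1p=\frac1{p\delta}.$$

We first show that, for $T\ge1+p$ and any function $\tau\ge0$ with $\int\tau\le T$,

$$\int_0^\infty\sigma e^{-\tau}\ge\frac1p\Big(\frac\lambda T\Big)^p. \tag{13}$$

Let $X=T/(1+p)\ge1$, $\gamma=X^{-1-p}$ and $\tau^*=\max(0,\ln(\sigma/\gamma))$. Then

$$\int\tau^*=(1+p)\Big(1+\ln X+\int_1^X\ln\frac Xx\,dx\Big)=T,$$
$$\int\min(\sigma,\gamma)=\Big(1+\frac1p\Big)X^{-p}=\frac1p\Big(\frac\lambda T\Big)^p.$$

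Convexity of the exponential and $\tau\ge0$ give $\sigma e^{-\tau}\ge\min(\sigma,\gamma)-\gamma(\tau-\tau^*)$. Integration yields (13).

Choose rationals $0<y_1<y_2<1/p$ with $(y_2-y_1)/\Sigma>\delta'$. Then choose $\eta>0$ so small that

$$\eta<y_1,\qquad y_2+3\eta\le\frac1p,\qquad\frac{y_2-y_1-\eta}{\Sigma+\eta}>\delta',$$

and that, for all $y\in[y_1,y_2]$,

$$\lambda\,[p(y+3\eta)]^{-1/p}\ge\lambda'\big([p(y-\eta)]^{-1/p}+\eta\big)+\eta. \tag{14}$$

Next choose an integer $N\ge1/\eta$ and positive rationals $a_1,\dots,a_L$ such that $\int|a-\sigma|\le\eta$. Here $a(x)=a_{\lceil Nx\rceil}$ for $0<x\le L/N$, and $a(x)=0$ for larger $x$. Let $n_0$ be a common denominator of the $a_\nu$, and set

$$n_\nu=n_0a_\nu,\qquad\varepsilon=\frac\eta{\Sigma+\eta},\qquad R=Nn_0m_0 .$$

Then $m=R\int a$. Let $Q$ consist of the integers $q=m-Ry$ with $y_1\le y\le y_2$. Since $R\ge1/\eta$, we have $|Q|\ge R(y_2-y_1-\eta)>\delta'm$.

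Fix such a $q$ and let $x=[p(y-\eta)]^{-1/p}\ge1$. The blocks after the first $\lceil Nx\rceil$ contain at most $R(x^{-p}/p+\eta)=Ry$ rows. Hence $U(q)\le Nk(x+\eta)$.

Let $T$ be the left side of (14). Then $T\ge\lambda\ge1+p$. Suppose $J$ has at most $NkT$ columns and that its part $J_\nu$ in each block is slow. Put $\tau=|J_\nu|/k$ on $(\frac{\nu-1}N,\frac\nu N]$ and $\tau=0$ beyond $L/N$. Then $\int\tau\le T$. By (13), the number of uncovered rows is at least

$$R\int a\,(e^{-\tau}-\varepsilon)\ \ge\ R\Big(\int\sigma e^{-\tau}-2\eta\Big)\ \ge\ R(y+\eta).$$

So $J$ misses the quota. By (14), $NkT\ge\lambda'U(q)+1$. ∎

Proof of Theorem 3: If $C_0$ has a cover by $k$ columns, then $s(q)\le U(q)$. If it has a fractional cover of weight $k$, then $\lceil s_L(q)\rceil\le U(q)$. It remains to choose $C_0$ for the value of $\varepsilon$ given by Property 3.

(a) We modify the matrices of [9] and [5] so that ties do not matter. Let $k=(b+1)!$. The rows are the pairs $(c,j)$ with $1\le c\le k$ and $1\le j\le b$. We call $j$ the level of the row. For each $c$, one column covers all the rows $(c,j)$. These $k$ columns form a cover. In addition, level $j$ is cut into pieces of $j+1$ rows, and each piece is a column.

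Every greedy run takes the pieces, from level $b$ down to level 1. When $r$ rows remain, the next piece covers $\lceil r/k\rceil+1\le(r+2k)/k$ rows. Each iteration therefore multiplies $r+2k$ by at least $1-1/k$. After $h$ iterations,

$$r/m_0\ge(1-1/k)^h-2/b .$$

For large $b$, every initial segment of the run is thus slow. A greedy run on $C$ induces a greedy run on each block, so Property 3 applies.

(b) Take $rk$ columns and one row for each set of $r$ columns. Giving each column the value $1/r$ is a fractional cover of weight $k$. A set $J$ leaves the fraction $\binom{rk-|J|}r/\binom{rk}r$ of the rows uncovered. As $k\to\infty$ and then $r\to\infty$, this differs from $e^{-|J|/k}$ by a uniformly vanishing amount. So for suitable $r$ and $k$ every set is slow.

(c) We use Feige's theorem [6] in the following form (see also [7], [13]).

*For every $\varepsilon>0$ it is NP-hard, given $C_0$ and $k$, to distinguish the case where $k$ columns cover all rows from the case where every set of columns is slow.*

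We may increase $\lambda'$ to a rational number less than $\lambda$. Suppose that $A$ has no matrix as in (c). Given $C_0$, reject if it has a zero row. Otherwise build $C$, and accept if $s_A(q)\le\lambda'U(q)+1$ for some $q\in Q$. In the first case such a quota exists, because $|Q|>\delta'm$ and $s(q)\le U(q)$. In the second case Property 3 excludes it. Hence P = NP. ∎

Note: Feige's theorem is often quoted only for $|J|=k$, so we recall why his construction gives the form above.

By [1] and [12], for every $\eta>0$ there are alphabets $\mathcal A,\mathcal B$ for which the following problem is NP-hard. We are given a biregular bipartite graph with a map $\Pi_\ell:\mathcal A\to\mathcal B$ on each edge $\ell$. An edge is satisfied if its map sends its left label to its right label. We must decide whether some labelling satisfies all edges, or none satisfies more than a fraction $\eta$.

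Let $k$ be the number of left vertices. The columns are the pairs $(u,\alpha)$ of a left vertex and a label. A row consists of a right vertex, a sequence of $r$ edges $\ell_1,\dots,\ell_r$ at that vertex, and a map $\omega:\mathcal B\to\{1,\dots,r\}$. Let $u_i$ be the left end of $\ell_i$. The row is covered by $(u_i,\alpha)$ when $\omega(\Pi_{\ell_i}(\alpha))=i$. A labelling that satisfies all edges gives a cover by $k$ columns.

In the other case, take a set of $\tau k$ columns. It is trivially slow unless $\tau\le\ln(1/\varepsilon)$. It assigns to the left vertices lists $L(u)$ of mean size $\tau$. Choose a row at random. If the sets $\Pi_{\ell_i}(L(u_i))$ are pairwise disjoint, the probability over $\omega$ that the row is uncovered is at least $(1-1/r)^{\sum_i|L(u_i)|}$.

The probability that one of the $r$ lists has more than $Z$ members is at most $r\tau/Z$. The probability that two specified lists have at most $Z$ members each and intersecting images is at most $Z^2\eta$. To see this, label each left vertex at random from its list, and each right vertex at random from the image of the list along a random incident edge. By Jensen's inequality, the uncovered fraction is therefore at least

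$$(1-1/r)^{r\tau}-r\tau/Z-r^2Z^2\eta.$$

This exceeds $e^{-\tau}-\varepsilon$ when $r$, $Z$ and $\eta$ are suitably chosen in that order.

## 5. A tight bound for columns with at most d ones.

Theorem 2 of [5] gives, for each $d$, the exact error of the greedy location heuristic at one budget. The next theorem gives an exact bound for each $d$ over all quotas. Let $\mu_d$ be the least constant for which Carleman's inequality

$$\sum_{j=1}^d(a_1a_2\cdots a_j)^{1/j}\le\mu_d\sum_{j=1}^da_j \tag{15}$$

holds for all positive $a_j$. For example, $\mu_2=(1+\sqrt2)/2$ and $\mu_3=4/3$. The sequence $\mu_d$ is nondecreasing, and de Bruijn [3] proved that

$$\mu_d=e-\frac{2\pi^2e}{(\ln d)^2}+O\big((\ln d)^{-3}\big),$$

where $\pi$ has its usual meaning.

**Theorem 4:** For unit weights and at most $d$ ones in each column,

$$\Big(\prod_{q=1}^m\frac{s_G(q)}{s(q)}\Big)^{1/m}\le\mu_d .$$

For every $d$, the supremum of the left side over all such matrices and all greedy runs equals $\mu_d$.

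Proof: We begin with the inequality. We may assume $\rho_1=d$. For $K\ge0$ let

$$g(K)=|\{x:t(x)\le K\}|,\qquad z(K)=|\{x:M(x)\le K\}|=\min\big(m,\ \min_h(g_{h-1}+K\rho_h)\big),$$

and put $\Delta=z-g\ge0$. The function $\Delta$ is concave between consecutive integers, so

$$\Delta(K)\ge\sum_{h\ge1}\Delta(h)\max(0,1-|K-h|).$$

By Jensen's inequality, $\int\max(0,1-|K-h|)\,dK/K\ge1/h$. Hence

$$\sum_q\ln\frac{s_G(q)}{s(q)}\le\int_0^m\ln\frac{\lceil t\rceil}{\lceil M\rceil}=\sum_{h\ge1}\Delta(h)\ln\Big(1+\frac1h\Big)\le\int_0^\infty\frac{\Delta(K)}K\,dK=\int_0^m\ln\frac tM .$$

Both $g$ and $z$ are concave, with integer slopes between 0 and $d$. We can therefore write

$$g(K)=\sum_{j=1}^d\min(K,T_j),\qquad z(K)=\sum_{j=1}^d\min(K,K_j),$$

where $(T_j)$ and $(K_j)$ are positive nonincreasing sequences with sum $m$. Since $\int_0^m\ln t=\int\ln K\,dg(K)$ and $\int_0^m\ln M=\int\ln K\,dz(K)$,

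$$\int_0^m\ln\frac tM=\sum_jT_j\ln T_j-\sum_jK_j\ln K_j. \tag{16}$$

Here $T_j$ is the number of iterations with $\rho_h\ge j$. With $T_{d+1}=0$, the iterations with $\rho_h=j$ cover $N_j=j(T_j-T_{j+1})$ rows. Taking $h=T_{j+1}+1$ in the formula for $z$, or the term $m$ if the run has ended, gives

$$z(K)\le\sum_{i>j}N_i+jK .$$

These are the inequalities (21) of [5]. At $K=K_j$ they read $\sum_{i>j}K_i\le\sum_{i>j}N_i$.

The numbers $\Gamma_j=(T_1\cdots T_j)^{1/j}$ are nonincreasing, and $\sum K_j=\sum N_j$. Summation by parts gives

$$\sum_jK_j\ln\Gamma_j\ \ge\ \sum_jN_j\ln\Gamma_j=\sum_jT_j\ln T_j .$$

By concavity of the logarithm and (15), the right side of (16) is thus at most

$$\sum_jK_j\ln\frac{\Gamma_j}{K_j}\le m\ln\frac{\sum_j\Gamma_j}m\le m\ln\mu_d .$$

We now construct matrices that approach the bound. Let $K_1\ge\dots\ge K_d$ be positive multiples of $d!$. The rows are the pairs $(c,j)$ with $1\le j\le d$ and $1\le c\le K_j$. For each $c$, one column covers all the rows $(c,j)$. In addition, level $j$ is cut into pieces of $j$ rows, and each piece is a column. When all the $K_j$ are equal, this is the covering matrix that is truncated in [5].

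The heuristic may take the pieces from level $d$ down to level 1. Then $T_j=\sum_{i\ge j}K_i/i$ and $\prod_qs_G(q)=\prod_jT_j!$. Taking the columns $c=1,2,\dots$ in order shows that $\prod_qs(q)\le\prod_jK_j!$.

Let the $K_j$ grow so that their proportions tend to fixed positive values. By Stirling's formula, the logarithm of the geometric mean is in the limit at least

$$\frac{\sum_jT_j\ln T_j-\sum_jK_j\ln K_j}{\sum_jK_j}. \tag{17}$$

This expression depends only on the proportions, because $\sum T_j=\sum K_j$.

Choose $a_1,\dots,a_d$ that nearly attain (15). Sorting them in nonincreasing order does not decrease the left side of (15), so assume that they are sorted. Use the proportions $K_j=(a_1\cdots a_j)^{1/j}$, which are nonincreasing. Then $\sum K_j\ln K_j=\sum T_j\ln a_j$, and (17) equals

$$\frac{\sum_jT_j\ln(T_j/a_j)}{\sum_jT_j}\ \ge\ \ln\frac{\sum_jK_j}{\sum_ja_j}.$$

The right side is arbitrarily close to $\ln\mu_d$. ∎

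**Corollary 2:** For unit weights and at most $d$ ones in each column, the supremum over matrices and greedy runs of $\frac1m\sum_qs_G(q)/s(q)$ is $e-\Theta\big((\ln d)^{-2}\big)$ as $d\to\infty$.

Proof: Theorem 1 gives the upper bound. The arithmetic mean is at least the geometric mean, so Theorem 4 and de Bruijn's formula give the lower bound. ∎

## REFERENCES

1. S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof Verification and the Hardness of Approximation Problems", J. ACM 45 (1998), 501–555.

2. N. Bansal, J. Batra, M. Farhadi and P. Tetali, "Improved Approximations for Min Sum Vertex Cover and Generalized Min Sum Set Cover", Proc. SODA 2021; arXiv:2007.09172.

3. N.G. de Bruijn, "Carleman's Inequality for Finite Series", Indag. Math. 25 (1963), 505–514.

4. V. Chvátal, "A Greedy Heuristic for the Set-Covering Problem", Math. of Oper. Res. 4 (1979), 233–235.

5. G. Cornuejols and J.-M. Thizy, "Location Problems, Set Covering Problems and the Greedy Algorithm", Working Paper 25-80-81, Carnegie-Mellon University.

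6. U. Feige, "A Threshold of ln n for Approximating Set Cover", J. ACM 45 (1998), 634–652.

7. U. Feige, L. Lovász and P. Tetali, "Approximating Min Sum Set Cover", Algorithmica 40 (2004), 219–234.

8. D. Golovin, A. Gupta, A. Kumar and K. Tangwongsan, "All-Norms and All-$L_p$-Norms Approximation Algorithms", Proc. FSTTCS 2008.

9. D.S. Johnson, "Approximation Algorithms for Combinatorial Problems", J. Comput. System Sci. 9 (1974), 256–278.

10. L. Lovász, "On the Ratio of Optimal Integral and Fractional Covers", Discrete Math. 13 (1975), 383–390.

11. J. Moser, "On the Volume Elements on a Manifold", Trans. Amer. Math. Soc. 120 (1965), 286–294.

12. R. Raz, "A Parallel Repetition Theorem", SIAM J. Comput. 27 (1998), 763–803.

13. A. Rubinstein and J. Zhao, "Budget-Smoothed Analysis for Submodular Maximization", Proc. ITCS 2022; arXiv:2102.05782.

14. P. Slavík, "Improved Performance of the Greedy Algorithm for Partial Cover", Inform. Process. Lett. 64 (1997), 251–254.
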